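\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Optimal dimension exponents for multiple projection MCMC\\
on products of nondegenerate disconnected submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multiple projection algorithms of Leli\`evre, Stoltz and Zhang (one
RATTLE step per iteration, exact forces, identity mass) on the product of $n$
copies of a compact disconnected $m$-dimensional submanifold satisfying explicit
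nondegeneracy conditions. We optimize over the timestep and over all rules for
selecting one of the exponentially many projections. The answer depends on the
stability of a linear map attached to each double normal. If two complementary
groups of components are joined only by unstable double normals, every rule needs
$n^{\max(1/2+m/12,\,m/6)}$ iterations to mix from a warm start, up to logarithmic
factors. This remains true with partial momentum refreshment and with summable
pair interactions. For i.i.d.\ factors, an explicit rule attains the bound. If
instead stable nonresonant double normals connect all components, the optimal
exponent for i.i.d.\ factors and full refreshment is $\max(2,m)/6$. Both cases
occur for a pair of ellipses in the plane, with exponents $7/12$ and $1/3$.
\end{abstract}

\section{Introduction}

Constraints in molecular and statistical models often define submanifolds with
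several connected components. Each molecule of a large system may for instance
have conformations that cannot be deformed into one another. A basic model of
this situation is the probability measure
\begin{equation}\label{target}
 \nu_n(d\bx)\propto \mathrm e^{-V(\bx)}\,\sigma(dx_1)\cdots\sigma(dx_n)
 \quad\text{on }\Gamma^n,\qquad \Gamma=\{x\in\R^d\mid \xi(x)=0\},
\end{equation}
where $\Gamma$ is disconnected, has dimension $m$, and has surface measure $\sigma$.

The Markov chain Monte Carlo (MCMC) methods of \cite{ZHG,LRS} take a tangential
step and project it back to the submanifold. Leli\`evre, Stoltz and Zhang
\cite{LSZ} showed that one may compute several projections and select one with
arbitrary weights $\omega$, without biasing the result. They suggest two
benefits, namely fewer rejections and nonlocal moves, and they observe frequent
transitions between components numerically. They also raise the question of
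quantifying the effect of partial momentum refreshment. On $\Gamma^n$ there are
exponentially many projections, so the freedom in $\omega$ is considerable. One
could hope, for example, to select a combination of projections whose energy
errors cancel.

Existing results do not say what this freedom is worth. For a single proposal,
the timestep of order $n^{-1/6}$ of the Metropolis-adjusted Langevin algorithm
(MALA) is classical \cite{RR}; see \cite{DSZ} for a recent treatment, and
\cite{SG} for single projection samplers on spheres. Pozza and Zanella \cite{PZ}
bound the gain of any reversible selection rule by the number of candidates, and
by a power of its logarithm for random walks on log-concave targets. With
exponentially many candidates, even a bound of the second type would allow gains
that are polynomial in $n$. For disconnected submanifolds, an ergodic replica
exchange method is given in \cite{WH}.

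In this work we bound the performance of all selection rules at once, and we
construct rules that match the bounds when the factors are i.i.d. Under
Assumptions~\ref{ass-geo} and~\ref{ass-pot} below, the results are as follows.
First, no choice of weights keeps the acceptance rate away from zero with a
timestep $h\gg n^{-1/6}$. Second, the transitions between components are governed
by the \emph{double normals} of $\Gamma$, the chords orthogonal to $\Gamma$ at
both ends. About $nh^m$ factors are close enough to a double normal to jump along
it. If the relevant double normals are unstable (Definition~\ref{def-stab}), we
show that invariance of the target lets at most about $\sqrt{nh^m}$ of them do so.
Stable double normals are free of this obstruction. Up to logarithmic factors,
the optimal mixing time of multiple projection MALA for i.i.d.\ factors is then
$n^{\gamma_{\rm u}}$ in the unstable case and $n^{\gamma_{\rm s}}$ in the stable
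case, where
\begin{equation}\label{exponents}
 \gamma_{\rm u}=\max\Big(\frac12+\frac m{12},\,\frac m6\Big),\qquad
 \gamma_{\rm s}=\frac{\max(2,m)}6 .
\end{equation}
These exponents differ for $m\le5$. The lower bound $n^{\gamma_{\rm u}}$ needs
neither reversibility, nor full momentum refreshment, nor independence of the
factors.

As in \cite{LSZ}, an iteration consists of one RATTLE step for the whole system.
We take the identity mass matrix and use the exact force in the proposal. Updates
of one factor at a time and longer trajectories are different algorithms, and our
bounds do not concern them.

\paragraph{Outline of the work.}
Section~\ref{sec-results} describes the set of projections, states the lower
bounds and presents a selection rule that attains them. Section~\ref{sec-ex}
treats a pair of ellipsoids. The results of Section~\ref{sec-results} are proved
in Section~\ref{sec-proofs}.

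\paragraph{Notation and assumptions.}
The map $\xi:\R^d\to\R^{d-m}$, with $1\le m<d$, is smooth and has full rank on
$\Gamma$, which is compact and disconnected. The columns of $U_x$ form an
orthonormal basis of $T_x\Gamma$, and $P_x=U_xU_x^T$. Gradients are taken along
$\Gamma$. A double normal is a pair $\{x_0,y_0\}$, $x_0\ne y_0$, such that
$(x_0,y_0)$ is a critical point of $D(x,y)=|x-y|^2/2$ on $\Gamma\times\Gamma$. In
the bases $U_{x_0},U_{y_0}$, the Hessian of $D$ at this point has the form
\begin{equation}\label{hess}
 \begin{pmatrix}A&-B\\-B^T&A'\end{pmatrix},\qquad B=U_{x_0}^TU_{y_0}.
\end{equation}

\begin{assumption}\label{ass-geo}
\textup{(i)} At every double normal, the matrix \eqref{hess} and its block $B$
are invertible. \textup{(ii)} Distinct double normals have no common endpoint.
\textup{(iii)} There is a unit speed geodesic $\gamma$ of $\Gamma$ along which
$|\gamma''|$ is not constant.
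\end{assumption}

These conditions exclude very symmetric submanifolds, such as unions of round
spheres. The inverse temperature is absorbed in $V$.

\begin{assumption}\label{ass-pot}
The potential is $V(\bx)=\sum_iV_i(x_i)+\sum_{i<j}V_{ij}(x_i,x_j)$. With
$c_{ij}=c_{ji}=\|V_{ij}\|_{C^3}$, one has $\|V_i\|_{C^3}+\sum_{j\ne i}c_{ij}\le K$
for all $i$, where $K$ does not depend on $n$.
\end{assumption}

The constant $K$ need not be small. Smooth nearest neighbor and mean field models
are therefore covered at every fixed temperature. The \emph{i.i.d.\ case} is
$V(\bx)=\sum_iW(x_i)$ with $\|W\|_{C^3}\le K$.

Constants $c,C>0$ depend only on $\Gamma$ and $K$. We write $a\lesssim b$ if
$a\le C(\log n)^Cb$ for all large $n$, and $a\approx b$ if $a\lesssim b\lesssim a$.
A quantity is \emph{negligible} if it is $O(n^{-q})$ for every $q$. We set
$R=\log n$.

\section{Multiple projection algorithms on $\Gamma^n$}\label{sec-results}

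Assumptions~\ref{ass-geo} and~\ref{ass-pot} are in force in this section and in
Section~\ref{sec-proofs}.

\subsection{Structure of the set-valued map}\label{sec-structure}

Let $\mu_n$ be the law of positions $\bx\sim\nu_n$ together with conditionally
independent standard Gaussian momenta $p_i\in T_{x_i}\Gamma$. For a timestep $h>0$
we use the variables
\[
 z_i=(x_i,v_i)\in T\Gamma,\qquad v_i=hp_i-\tfrac{h^2}2\nabla_iV(\bx).
\]
We say that $z=(x,v)$ and $z'=(y,v')$ are \emph{neighbors}, or form an
\emph{edge}, if
\begin{equation}\label{edge}
 v=P_x(y-x),\qquad v'=P_y(x-y).
\end{equation}
The tangential components of the RATTLE equations show that the set of all
outcomes of one RATTLE step with momentum reversal \cite[Section~2.2.2]{LSZ} is
\[
 \mathcal F(\bz)=\{\bz'\mid z_i'\text{ is a neighbor of }z_i\text{ for every }i\}.
\]
In these variables, $\mathcal F$ depends neither on $h$ nor on $V$. An edge is
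determined by the pair $(x,y)$, and the Liouville measure $dz=\sigma(dx)\,dv$
satisfies the identity underlying \cite{ZHG,LSZ}:
\begin{equation}\label{jac}
 dz=|\det(U_x^TU_y)|\,\sigma(dx)\,\sigma(dy)=dz'.
\end{equation}
For $W:\Gamma\to\R$ with $\|W\|_{C^3}\le K$, let $\mu_W$ be the probability
measure on $T\Gamma$ with density
\[
 \rho_W(x,v)\propto\exp\Big(-W(x)-\frac1{2h^2}\Big|v+\frac{h^2}2\nabla W(x)\Big|^2\Big).
\]
Note that $\rho_W\le Ch^{-m}$. Under $\mu_n$, the conditional law of $z_i$ given
the positions $(x_l)_{l\ne i}$ is $\mu_W$, with
$W=V_i+\sum_{l\neq i}V_{il}(\cdot,x_l)$.

\begin{proposition}\label{prop-near}
For $r_0>0$ small enough, call an edge \emph{near} if $|x-y|<r_0$, and \emph{far}
otherwise. Then the following properties hold.
\begin{enumerate}
\item Each $z=(x,v)$ has at most one near neighbor $Lz$, and it has one if
$|v|<r_0/2$. The map $L$ is a smooth involution that preserves $dz$. On a near
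edge, $|v'|\le2|v|$, and $x$ is joined to $y$ by a minimizing unit speed geodesic
$\gamma$ of length $s\le4|v|$.
\item Let $k=|\gamma''|^2$. Uniformly in $\|W\|_{C^3}\le K$,
\begin{equation}\label{energy}
 e_W(z):=\log\frac{\rho_W(z)}{\rho_W(Lz)}
 =-\frac{k'(0)\,s^5}{24h^2}+O\Big(\frac{s^6}{h^2}+s^3+h^2s\Big).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop-far}
There are finitely many double normals. On any far edge, $(x,y)$ is within
distance $C(|v|+|v'|)$ of a double normal. There is a smooth involution $F$ which
preserves $dz$ and which, for each double normal $\{x_0,y_0\}$, exchanges a
neighborhood of $(x_0,0)$ with a neighborhood of $(y_0,0)$. Each pair $(z,Fz)$ is
a far edge, and every far edge with $|v|+|v'|$ small enough has this form.
\end{proposition}

Near $(x_0,0)$ and $(y_0,0)$ we use coordinates $(u,v)\in\R^{2m}$, given by a
chart and an orthonormal frame that agree with $U_{x_0}$, respectively $U_{y_0}$,
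at the origin. We write $|z|$ for the norm in these coordinates. The differential
of $L$ at the origin is $L_0(u,v)=(u+v,-v)$. Since \eqref{edge} reads
$(v,v')=-\nabla D$, the differential $F_0:(u,v)\mapsto(u',v')$ of $F$ at $(x_0,0)$
is determined by
\[
 v=Bu'-Au,\qquad v'=B^Tu-A'u'.
\]
The map $T=LFLF$ alternates far and near projections. It fixes $(x_0,0)$, where
its differential is
\begin{equation}\label{return}
 T_0=L_0F_0^{-1}L_0F_0 .
\end{equation}
Exchanging $x_0$ and $y_0$ replaces $T_0$ by a conjugate matrix.

\begin{definition}\label{def-stab}
A double normal is \emph{unstable} if $T_0$ has an eigenvalue of modulus larger
than one. It is \emph{stable} if $T_0$ preserves a positive definite quadratic
form and no product of three eigenvalues of $T_0$, repetitions allowed, equals one.
\end{definition}

A \emph{cut} is a partition of $\Gamma$ into two nonempty unions of components.
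Every cut is crossed by a double normal, for instance a shortest chord between
its two sides. We consider two mutually exclusive conditions:
\begin{itemize}
\item[(U)] some cut is crossed only by unstable double normals;
\item[(S)] every cut is crossed by a stable double normal.
\end{itemize}
One of them holds, except possibly when some $T_0$ has spectral radius one and
has a Jordan block or a third order resonance.

\subsection{Bounds valid for every selection rule}\label{sec-lower}

\begin{definition}
A \emph{projection step} with timestep $h$ is a Markov kernel that preserves
$\mu_n$ and sends each $\bz$ into $\mathcal F(\bz)\cup\{\bz\}$. A \emph{scheme} is
a sequence of iterations, each consisting of one projection step, preceded and
followed by $\mu_n$-preserving kernels that do not change the positions. The
timestep and the kernels may depend on the iteration number.
\end{definition}

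In \cite{LSZ}, a solver and its weights define probabilities $\omega(\bz'|\bz)$
on $\mathcal F(\bz)$, equal to zero on the solutions that are not found. The
proposal is accepted with probability
\begin{equation}\label{mh}
 \min\Big\{1,\frac{\rho_n(\bz')\,\omega(\bz|\bz')}{\rho_n(\bz)\,\omega(\bz'|\bz)}\Big\},
\end{equation}
where $\rho_n$ is the density of $\mu_n$. A failed reversibility check corresponds
to $\omega(\bz|\bz')=0$. By \eqref{jac} and Sard's theorem, the accepted moves
have a symmetric density in the two positions, so this is a reversible projection
step. Combined with full resampling of the momenta, it is \emph{multiple
projection MALA} \cite[Algorithm~1, with $\tau=h^2/2$]{LSZ}. Algorithm~2 of
\cite{LSZ} with any refreshment parameter is also a scheme, and so are the hybrid
methods there that alternate between solvers.

\begin{theorem}\label{thm-step}
Let $Z\sim\mu_n$, and let $Z'$ be obtained from $Z$ by any projection step with
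any timestep $h>0$. Fix a cut, and let $J$ be the number of factors that change
sides. Then:
\begin{enumerate}
\item $\Prob(Z'\ne Z)\le4\exp(-c\,n\min(h,1)^6)$;
\item $\E J\lesssim n^{1-m/6}$;
\item $\E J\lesssim n^{1/2-m/12}$ if all double normals crossing the cut are
unstable.
\end{enumerate}
\end{theorem}

The \emph{mixing time} of a scheme is the least $t$ with the following property.
For every initial law of the positions with density at most $2$ with respect to
$\nu_n$, and standard Gaussian initial momenta, the law of the positions after
$t$ iterations is within $1/4$ of $\nu_n$ in total variation. Let $t_n^{\rm all}$
be the infimum of the mixing time over all schemes. Let
$t_n^{\rm MALA}\ge t_n^{\rm all}$ be its infimum over the timesteps, solvers and
weights of multiple projection MALA.

\begin{theorem}\label{thm-lower}
One has $t_n^{\rm all}\gtrsim n^{m/6}$. Under \textup{(U)},
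$t_n^{\rm all}\gtrsim n^{\gamma_{\rm u}}$. In the i.i.d.\ case,
$t_n^{\rm MALA}\gtrsim n^{\gamma_{\rm s}}$.
\end{theorem}

The simplest choice of weights is very far from these bounds.

\begin{proposition}\label{prop-unif}
In the i.i.d.\ case, suppose that all projections are computed and that $\omega$
is uniform. Then the stationary acceptance rate is at most $4\mathrm e^{-cn}$,
for every $h>0$.
\end{proposition}

\subsection{A selection rule with the optimal exponents}\label{sec-upper}

We now consider the i.i.d.\ case, and write $\rho=\rho_W$. The rule has a
\emph{general version}, in which $\mathcal D$ denotes the set of double normals
joining different components. Under (S) it also has a \emph{stable version}, in
which $\mathcal D$ contains only the stable ones. In both versions $\mathcal D$
connects all the components.

\begin{lemma}\label{lem-Q}
For each double normal there is a smooth function $Q$, defined near $(x_0,0)$ and
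$(y_0,0)$, such that $Q\circ F=Q$ and $c|z|^2\le Q(z)\le C|z|^2$. For a stable
double normal, $Q$ can be chosen so that in addition $Q(Lz)=Q(z)+O(|z|^4)$.
\end{lemma}

\paragraph{Choice of proposal.}
Set $h=n^{-1/6}R^{-2}$ and
\begin{equation}\label{eps}
 \varepsilon=\begin{cases}
 R^{-2}\min\{1,(nh^m)^{-1/2}\}&\text{in the general version},\\
 R^{-2}\min\{1,h^{2-m}\}&\text{in the stable version}.\end{cases}
\end{equation}
Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to
$0$ on $[2,\infty)$. Near the double normals in $\mathcal D$ define
\begin{equation}\label{weight}
 w(z)=\frac{\varepsilon\,\chi(Q(z)/h^2)}{h^m\rho(z)},
\end{equation}
and set $w=0$ elsewhere. Finally, define the $L$-invariant set
\begin{equation}\label{good}
 \G=\{z=(x,v)\mid Lz=(y,v')\text{ exists},\ |v|<hR,\ |v'|<hR\}.
\end{equation}
The support of $w$ lies in $\{|z|\le Ch\}$, where $h^m\rho\ge c$. For large $n$
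this support is therefore contained in $\G$, and $w\le C\varepsilon\le1/2$. One
iteration of the algorithm is as follows.
\begin{enumerate}
\item Draw new momenta. If some $z_i$ is outside $\G$, keep the current positions.
\item Otherwise, independently for each $i$, propose $z_i'=Fz_i$ with probability
$w(z_i)$, and $z_i'=Lz_i$ with probability $1-w(z_i)$.
\item Accept or reject the whole proposal according to \eqref{mh}.
\end{enumerate}
This is an instance of multiple projection MALA. It uses $O(n)$ projections onto
$\Gamma$ per iteration.

\begin{theorem}\label{thm-upper}
In the i.i.d.\ case, the general version has mixing time
$\lesssim n^{\gamma_{\rm u}}$. Under \textup{(S)}, the stable version has mixing
time $\lesssim n^{\gamma_{\rm s}}$. Consequently, in the i.i.d.\ case,
\[
 t_n^{\rm all}\approx t_n^{\rm MALA}\approx n^{\gamma_{\rm u}}\quad\text{under \textup{(U)}},
 \qquad\qquad
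 t_n^{\rm MALA}\approx n^{\gamma_{\rm s}}\quad\text{under \textup{(S)}}.
\]
Under \textup{(S)} with $m\ge2$, also $t_n^{\rm all}\approx n^{\gamma_{\rm s}}$.
\end{theorem}

Thus partial momentum refreshment cannot improve the exponent under (U), nor
under (S) when $m\ge2$. For $m=1$ under (S) we only obtain
$n^{1/6}\lesssim t_n^{\rm all}\lesssim n^{1/3}$.

\section{An example: two ellipsoids}\label{sec-ex}

Let $\ell>0$ and $\mathbf e=(1,\dots,1)/\sqrt{m+1}$. Consider
\[
 \Gamma=E\cup\big(E+(2+\ell)\mathbf e\big),\qquad
 E=\Big\{x\in\R^{m+1}\ \Big|\ \sum_j x_j^2/a_j^2=1\Big\}.
\]
When the two ellipsoids are disjoint, $\Gamma$ is the regular zero set of a
quartic polynomial.

\begin{proposition}\label{prop-ex}
Fix $\ell>0$ with $\ell^2\notin\{1,2,3,4\}$. If the semi-axes $a_j$ are distinct
and close enough to $1$, then Assumption~\ref{ass-geo} holds. Moreover,
\textup{(S)} holds if $\ell<2$, and \textup{(U)} holds if $\ell>2$.
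\end{proposition}

For i.i.d.\ points on two such ellipses in the plane, the best multiple
projection MALA therefore mixes in $\approx n^{1/3}$ iterations if $\ell<2$, and
in $\approx n^{7/12}$ iterations if $\ell>2$. The threshold is reached when the
gap between the curves equals their diameter.

\begin{proof}
Start with $a_j=1$ for all $j$. Four double normals join the two spheres, all on
the line of centers. For them, $B=I$, $A=(1-\alpha)I$ and $A'=(1-\alpha')I$, where
$(\alpha,\alpha')$ is one of
\[
 (-\ell,-\ell),\qquad \pm(\ell+2,-\ell-2),\qquad(\ell+4,\ell+4).
\]
In each case $\delta=\alpha+\alpha'-\alpha\alpha'$ is nonzero, so \eqref{hess} is
invertible. The matrix $T_0$ consists of $m$ copies of the block
\[
 \begin{pmatrix}1-\alpha'+\delta&\alpha\\-\delta&1-\alpha\end{pmatrix}
 \begin{pmatrix}1-\alpha+\delta&\alpha'\\-\delta&1-\alpha'\end{pmatrix},
\]
which has determinant $1$ and trace $2-(\alpha+\alpha')^2+(\alpha\alpha')^2$. The
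trace exceeds $2$ for the last three double normals, which are thus unstable. For
the first one it equals $(\ell^2-2)^2-2$. This exceeds $2$ if $\ell>2$, and lies
in $(-2,2)\setminus\{-1\}$ for the allowed values $\ell<2$.

In the latter case the eigenvalues are nonreal, of modulus one, and not cube
roots of unity, so no triple product equals one. For any double normal, $L_0$ and
$F_0$ reverse the symplectic form $\Omega=du\wedge dv$. Hence $T_0$ preserves the
quadratic form $\Omega(z,T_0z)$. Here this form is definite, because the blocks
are identical and have no real eigenvector.

Under a small change of the $a_j$, the Morse function $D$ on the product of the
two components keeps exactly four critical points. Invertibility, instability,
definiteness of $\Omega(z,T_0z)$ and absence of resonances all persist. This
gives (U) or (S).

The endpoints of a double normal of a single ellipsoid have parallel tangent
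spaces, so they are opposite points, and the double normal is a principal axis.
For the $i$th axis, $B=I$ and $A=A'=\operatorname{diag}(1-2a_i^2/a_j^2)_{j\ne i}$.
Since the $a_j$ are distinct, \eqref{hess} is invertible, and (i) follows. Two
double normals with a common endpoint would lie on an axis of one ellipsoid that
meets the other. But each axis passes at distance
$(2+\ell)\sqrt{m/(m+1)}>\sqrt2$ from the other center, which proves (ii). Finally,
a principal ellipse is a geodesic with nonconstant curvature, which gives (iii).
\end{proof}

\section{Proofs of the results of Section~\ref{sec-results}}\label{sec-proofs}

\subsection{Proofs for Section~\ref{sec-structure}}

\begin{proof}[Proof of Proposition~\ref{prop-near}]
By compactness, for small $r_0$ each set $\Gamma\cap B(x,r_0)$ is a graph with
small slope over a neighborhood of the origin in $T_x\Gamma$ that contains the
ball of radius $r_0/2$. On this set $|y-x|\le2|P_x(y-x)|$, and the geodesic
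distance from $x$ to $y$ is at most $2|y-x|$. Together with \eqref{jac}, this
proves the first item.

For the second, expanding the square in $\rho_W$ gives
\[
 e_W=\frac{|v'|^2-|v|^2}{2h^2}
 +\Big[W(y)-W(x)-\frac{\nabla W(x)+\nabla W(y)}2\cdot(y-x)\Big]
 +\frac{h^2}8\big(|\nabla W(y)|^2-|\nabla W(x)|^2\big).
\]
The last term is $O(h^2s)$. Since $\gamma''$ is normal to $\Gamma$, we have
$\nabla W(x)\cdot(y-x)=s(W\circ\gamma)'(0)+O(s^3)$, and similarly at $y$. By the
trapezoidal rule, the bracket is $O(s^3)$. Next,
\[
 (I-P_x)(y-x)=\tfrac{s^2}2\gamma''(0)+\tfrac{s^3}6(I-P_x)\gamma'''(0)+O(s^4).
\]
This expansion and the same one for the reversed geodesic give
\[
 |y-x|^2-|v|^2=\tfrac{s^4}4k(0)+\tfrac{s^5}{12}k'(0)+O(s^6),\qquad
 |y-x|^2-|v'|^2=\tfrac{s^4}4k(s)-\tfrac{s^5}{12}k'(s)+O(s^6).
\]
Hence $|v'|^2-|v|^2=-s^5k'(0)/12+O(s^6)$, and \eqref{energy} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-far}]
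By Proposition~\ref{prop-near}, all double normals lie in the compact set
$\{|x-y|\ge r_0\}$, and after decreasing $r_0$ they lie in its interior. On this
set they are the zeros of $\nabla D=-(v,v')$, and they are nondegenerate. So they
are finite in number, and the distance to them is at most $C|\nabla D|$. Since $B$
is invertible, \eqref{jac} shows that $(x,y)\mapsto z$ and $(x,y)\mapsto z'$ are
diffeomorphisms near each double normal. The resulting map $z\mapsto z'$ and its
inverse preserve $dz$. By Assumption~\ref{ass-geo}(ii), the domains of these maps
can be taken disjoint, so together they define a single involution $F$. The last
claim follows from the distance bound.
\end{proof}

\subsection{Proofs for Section~\ref{sec-lower}}

To prove the first and third items of Theorem~\ref{thm-step}, we construct a
function $\varphi$ on $T\Gamma$ such that $\varphi(z)+\varphi(z')$ is controlled
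on edges. We then use only that $Z$ and $Z'$ both have law $\mu_n$. For the first
item, this adapts the construction of large independent sets in tensor powers of
graphs \cite{BNR,AL}.

\begin{proof}[Proof of Theorem~\ref{thm-step}, first item]
Let $h_0\le1$ be a small constant, fixed below. If $h\ge h_0$, then given the
positions, the events $|v_i|>\operatorname{diam}\Gamma$ are independent and each
has probability at least $c$. Any one of them forces $\mathcal F(Z)=\emptyset$.
Hence $\Prob(Z'\ne Z)\le(1-c)^n$.

Now let $h<h_0$. By Assumption~\ref{ass-geo}(iii), after reversing the geodesic if
necessary, there is a nonempty open set $\mathcal U$ of unit tangent vectors
$(x,\theta)$ whose geodesics satisfy $k'(0)\le-c_0<0$. Shrink $\mathcal U$ so that
its base points stay at a positive distance from all endpoints of double normals.
Define
\[
 \mathcal O=\big\{\big(x,P_x(\exp_x(s\theta)-x)\big)\ \big|\
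 (x,\theta)\in\mathcal U,\ Mh<s<2Mh\big\}.
\]
Fix $M$ large, and then $h_0$ small. By \eqref{energy}, $e_W\ge h^3$ on
$\mathcal O$ for all $\|W\|_{C^3}\le K$. Since $e_W\circ L=-e_W$, the sets
$\mathcal O$ and $L\mathcal O$ are disjoint. Also $\mu_W(\mathcal O)\ge c$, because
$\mathcal O$ has Liouville measure at least $ch^m$ and $\rho_W\ge ch^{-m}$ on it.
By Proposition~\ref{prop-far}, all far neighbors of points of $\mathcal O$ satisfy
$|v'|>c_1$, for a constant $c_1>0$.

Set $\varphi=-1$ on $\mathcal O$, $\varphi=1$ on $L\mathcal O\cup\{|v|>c_1\}$, and
$\varphi=0$ elsewhere. Then $\varphi(z)+\varphi(z')\ge0$ on every edge. Since $L$
preserves $dz$, for $h_0$ small we have
\[
 \mu_W(\varphi)\le-\int_{\mathcal O}(1-\mathrm e^{-e_W})\,d\mu_W
 +C\mathrm e^{-c/h^2}\le-ch^3 .
\]
If $Z'\ne Z$, at least one of $\sum_i\varphi(Z_i)$ and $\sum_i\varphi(Z_i')$ is
nonnegative. By Lemma~\ref{lem-conc} below, each of these two events has
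probability at most $2\exp(-cnh^6)$.
\end{proof}

The next lemma is an instance of Chatterjee's method of exchangeable pairs
\cite{Cha}. We include the argument.

\begin{lemma}\label{lem-conc}
Let $h\le1$ and $\delta>0$. Suppose that $\varphi:T\Gamma\to[-1,1]$ satisfies
$\mu_W(\varphi)\le-\delta$ whenever $\|W\|_{C^3}\le K$. Then
$\Prob(\sum_i\varphi(Z_i)\ge0)\le2\exp(-cn\delta^2)$ for $Z\sim\mu_n$.
\end{lemma}

\begin{proof}
Let $X$ denote the positions of $Z$. Set $\psi_i(X)=\E[\varphi(Z_i)|X]$ and
$\bar\psi_i(X)=\E[\varphi(Z_i)|(X_l)_{l\ne i}]$, so that $\bar\psi_i\le-\delta$.
Changing $x_j$, for $j\ne i$, shifts the conditional mean of $v_i$ by
$O(h^2c_{ij})$, while its standard deviation is $h$. It also multiplies the
conditional density of $x_i$ by $\mathrm e^{O(c_{ij})}$. Thus it changes $\psi_i$
and $\bar\psi_i$ by $O(c_{ij})$. It follows that $S=\sum_i(\psi_i-\bar\psi_i)$
changes by at most $C$ when one position is changed.

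Let $X^i$ be obtained from $X$ by resampling $X_i$ from its conditional law. The
pair $(X,X^i)$ is exchangeable. For $\theta\ge0$, therefore,
\[
 \E[S\mathrm e^{\theta S}]=\frac12\sum_i\E\Big[\big(\psi_i(X)-\psi_i(X^i)\big)
 \big(\mathrm e^{\theta S(X)}-\mathrm e^{\theta S(X^i)}\big)\Big]
 \le Cn\theta\,\E\mathrm e^{\theta S},
\]
where we used $|\mathrm e^a-\mathrm e^b|\le|a-b|(\mathrm e^a+\mathrm e^b)/2$.
Integrating gives $\E\mathrm e^{\theta S}\le\mathrm e^{Cn\theta^2}$, and so
$\Prob(S\ge n\delta/2)\le\mathrm e^{-cn\delta^2}$. Given $X$, the variables
$\varphi(Z_i)-\psi_i(X)$ are independent, bounded and centered. By Hoeffding's
inequality, their sum satisfies the same tail bound. If $\sum_i\varphi(Z_i)\ge0$,
then this sum or $S$ is at least $n\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-step}, second and third items]
If $h>h_n:=n^{-1/6}R$, then $\E J$ is negligible by the first item. So assume
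$h\le h_n$, and define $\G$ by \eqref{good} with this value of $h$. The set $\G$
contains $\{|v|<hR/2\}$. Hence, outside an event of negligible probability, all
$Z_i$ and $Z_i'$ belong to $\G$. By \eqref{energy},
\begin{equation}\label{esmall}
 |e_W|\le Ch^3R^5\quad\text{on }\G .
\end{equation}
Let $\mathcal E$ be the set of $z\in\G$ that have a neighbor in $\G$ on the other
side of the cut. By Proposition~\ref{prop-far}, this neighbor is $Fz$, so
$F\mathcal E=\mathcal E$. Moreover, $\mathcal E\cup L\mathcal E$ lies in the balls
$\{|z|\le ChR\}$ around the endpoints of the double normals that cross the cut.
Thus $\mu_W(\mathcal E)\lesssim h^m$, and $\E J\lesssim nh_n^m$. This is the
second item.

Assume now that all these double normals are unstable. For $z\in\G$, define
\[
 N(z)=\inf\{j\ge0\mid(LF)^jz\notin\mathcal E\}.
\]
This makes sense because $LF$ maps $\mathcal E$ into $\G$.

\emph{Step 1: the exit time $N$ has an exponential tail.}
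Consider one endpoint. Write $\R^{2m}=H_+\oplus H_-$, where $H_+\ne\{0\}$ is the
spectral subspace of $T_0$ for the eigenvalues of modulus larger than one, and
$H_-$ is the spectral subspace for the other eigenvalues. In suitable norms, $T_0$
expands $H_+$ by a factor at least $\theta_+$ and has norm at most $\theta_-$ on
$H_-$, with $\theta_+>\theta_->1$. Fix $\theta\in(\theta_-,\theta_+)$.

On the ball $\{|z|\le ChR\}$, the map $T-T_0$ has Lipschitz constant
$O(hR)=o(1)$. Suppose the difference $\Delta$ of two points of this ball satisfies
$|\Delta_-|\le|\Delta_+|$. For large $n$, the difference $\Delta'$ of their images
then satisfies $|\Delta'_-|\le\theta|\Delta_+|\le|\Delta'_+|$.

If $N(z)>2j$, the points $z,Tz,\dots,T^jz$ all lie in the ball. Iterating the last
inequality shows that, within the ball, $\{N>2j\}$ meets each affine subspace
parallel to $H_+$ in a set of diameter at most $ChR\,\theta^{-j}$. By Fubini's
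theorem, $\{N>2j\}$ has Liouville measure at most $C(hR)^{2m}\theta^{-j}$. So $N$
is finite almost everywhere, and
\begin{equation}\label{Nsquare}
 \int_\G N\,dz\le\int_\G N^2\,dz\lesssim h^{2m}.
\end{equation}

\emph{Step 2: a function that counts crossings.}
Set $\varphi=(N-N\circ L)/2$ on $\G$, and $\varphi=0$ outside $\G$. We disregard
the null set where $N$ or $N\circ L$ is infinite, since all $Z_i$ and $Z_i'$ avoid
it almost surely. We claim that on every edge with both ends in $\G$,
\begin{equation}\label{count}
 \varphi(z)+\varphi(z')=\begin{cases}1&\text{if the edge crosses the cut},\\
 0&\text{otherwise}.\end{cases}
\end{equation}
On a near edge this holds because $\varphi\circ L=-\varphi$. On a crossing edge,
$z$ and $z'=Fz$ both lie in $\mathcal E$. Then $N(z)=1+N(Lz')$ and
$N(z')=1+N(Lz)$, which gives \eqref{count}. Any other far edge is close to a
double normal that does not cross the cut. By Assumption~\ref{ass-geo}(ii), its
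ends lie outside $\mathcal E\cup L\mathcal E$, and $\varphi$ vanishes there. This
proves the claim.

Sum \eqref{count} over the factors. Outside an event of negligible probability,
we obtain $J\le|\sum_i\varphi(Z_i)|+|\sum_i\varphi(Z_i')|$. As $J\le n$, it
suffices to prove
\begin{equation}\label{second}
 \E\Big[\Big(\sum_i\varphi(Z_i)\Big)^2\Big]\lesssim nh^m .
\end{equation}
Indeed, this gives $\E J\lesssim(nh_n^m)^{1/2}\approx n^{1/2-m/12}$.

\emph{Step 3: the second moment.}
By \eqref{Nsquare}, $\mu_W(|\varphi|)+\mu_W(\varphi^2)\lesssim h^m$. Since
$\varphi\circ L=-\varphi$ on $\G$, the bound \eqref{esmall} gives
\[
 |\mu_W(\varphi)|=\frac12\Big|\int_\G\varphi\,(1-\mathrm e^{-e_W})\,d\mu_W\Big|
 \lesssim h^{m+3}.
\]
Let $i\ne j$, and condition on the positions $x_l$ with $l\ne i,j$. Put
$W_i=V_i+\sum_{l\ne i,j}V_{il}(\cdot,x_l)$, and define $W_j$ likewise. On
$\G\times\G$, the conditional density of $(Z_i,Z_j)$ is
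\[
 \rho_{W_i}(z_i)\,\rho_{W_j}(z_j)\,\big(1+O(c_{ij})\big).
\]
To see this, note that $h,|v_i|,|v_j|\le1$, so every term of the log-density that
involves $V_{ij}$ is $O(c_{ij})$, and that the normalization changes by a factor
$\mathrm e^{O(c_{ij})}$. Therefore
$|\E[\varphi(Z_i)\varphi(Z_j)]|\lesssim h^{2m+6}+c_{ij}h^{2m}$. The left side of
\eqref{second} is thus $\lesssim nh^m+n^2h^{2m+6}+nh^{2m}$. Since
$nh^6\lesssim1$, this proves \eqref{second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Fix a cut, and let $J_n$ be the supremum of $\E J$ over all timesteps and
projection steps. Given the other positions, each $x_i$ lies on either side with
probability at least $c$. So there is a constant $b$ such that, for any $b$
factors, each pattern of sides has probability at most $1/8$.

Run a scheme for $t$ iterations from $\mu_n$. Choose the $b$ factors with the
smallest expected numbers of crossings. The probability that one of them crosses
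is at most $btJ_n/n$. Some union $\mathcal A$ of patterns of these factors
satisfies $1/2\le\nu_n(\mathcal A)\le5/8$. The law $\nu_n(\cdot|\mathcal A)$ has
density at most $2$. Started from it, the chain is in $\mathcal A$ at time $t$
with probability at least $1-2btJ_n/n$. Mixing at time $t$ therefore requires
$t\ge n/(16bJ_n)$. The first two claims now follow from Theorem~\ref{thm-step}.

It remains to show that $t_n^{\rm MALA}\gtrsim n^{1/3}$ in the i.i.d.\ case. Let
$\nu$ be the law of one position. Choose a smooth $g:\Gamma\to[0,1]$ that vanishes
near all endpoints of double normals, with $\nu(g=1)\ge1/2$ and $\nu(g>0)\le5/8$.
Since the density of $\nu$ is bounded above and below, this can be done with
Lipschitz constant and neighborhoods depending only on $\Gamma$ and $K$. For the
stationary chain $(X^{(t)})$, set $d_t=\E[(g(X_1^{(t)})-g(X_1^{(0)}))^2]$.

If $h>h_n$, then $d_1$ is negligible. If $h\le h_n$, near edges within $\G$ change
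$g$ by $O(hR)$, and far edges within $\G$ do not change it. In both cases
$d_1\lesssim n^{-1/3}$. The chain is reversible, and $1-s^t\le t(1-s)$ on
$[-1,1]$, so the spectral theorem gives $d_t\le td_1$. Started from $\nu_n$
conditioned on $g(x_1)=1$, the chain satisfies $g(X_1^{(t)})>0$ with probability
at least $1-2td_1$. Hence mixing requires $t\ge1/(16d_1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-unif}]
By the first item of Theorem~\ref{thm-step}, we may assume that $h$ is below a
small constant. By Proposition~\ref{prop-far}, we can choose $c_1<r_0/2$ such that
the following holds for small $h$. First, $\mu_W(|v|>c_1)\le1/16$. Second, with
probability at least $1/2$, a factor has $|v|\le c_1$ and all its far neighbors
have $|v'|>c_1$.

A regular value of a smooth map from a closed $m$-manifold to $\R^m$ has an even
number of preimages. Such a factor has a near neighbor, so almost surely it also
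has a far one. Uniform selection acts independently on the factors. Each factor
therefore proposes $|v'|>c_1$ with probability at least $1/4$, independently of
the others. Outside an event of probability $\mathrm e^{-cn}$, either there is no
proposal, or the proposal has more than $n/8$ factors with $|v'|>c_1$. But $Z'$
has law $\mu_n$, so it has that many such factors with probability at most
$\mathrm e^{-cn}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec-upper}}

\begin{proof}[Proof of Lemma~\ref{lem-Q}]
We define $Q$ near $(x_0,0)$, and extend it near $(y_0,0)$ by $Q=Q\circ F$. For the
first claim, take $Q=|z|^2$.

In the stable case we perform one step of the classical normal form reduction.
Let $Q_2$ be a positive definite quadratic form preserved by $T_0$. Then
$Q_2\circ T=Q_2+C_3+O(|z|^4)$ for a cubic form $C_3$. On cubic forms, the
eigenvalues of composition with $T_0$ are the triple products of eigenvalues of
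$T_0$. So there is a cubic form $Q_3$ with $Q_3\circ T_0-Q_3=-C_3$. The function
$\widetilde Q=Q_2+Q_3$ is then invariant under $T$ and $T^{-1}$ up to $O(|z|^4)$.

Set $Q=\widetilde Q+\widetilde Q\circ L$ near $(x_0,0)$, so that $Q\circ L=Q$
there. Since $LT=FLF=T^{-1}L$, we get $Q\circ FLF=Q\circ T=Q+O(|z|^4)$. Composing
with $F$ gives the required estimate near $(y_0,0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
In view of Theorem~\ref{thm-lower}, only the two upper bounds need proof. Let
$Z\sim\mu_n$ have positions $X$. If $Z_i\in\G$, let $Y_i$ be the position drawn
for factor $i$ as in the second step of the algorithm. If $Z_i\notin\G$, set
$Y_i=X_i$. The pairs $(X_i,Y_i)$ are i.i.d. By \eqref{jac}, their law on the event
$Z_i\in\G$ has the density
\[
 f(x,y)=|\det(U_x^TU_y)|\times\begin{cases}
 \rho(z)(1-w(z))&\text{if }z\in\G,\ z'=Lz,\\
 \varepsilon h^{-m}\chi(Q(z)/h^2)&\text{if }w(z)>0,\ z'=Fz,\\
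 0&\text{otherwise},\end{cases}
\]
where $(z,z')$ is the edge determined by $(x,y)$. The set $\{f>0\}$ is symmetric.
Put $\lambda_i=\log(f(X_i,Y_i)/f(Y_i,X_i))$ if $Z_i\in\G$, and $\lambda_i=0$
otherwise. Then $\E\mathrm e^{-\lambda_i}=1$. When all $Z_i$ lie in $\G$, the
acceptance probability is $\min\{1,\exp(-\sum_i\lambda_i)\}$.

\emph{Step 1: acceptance.}
On far edges $\lambda_i=0$, since $Q\circ F=Q$. On near edges,
\[
 \lambda_i=e_W(Z_i)+\log\frac{1-w(Z_i)}{1-w(LZ_i)}.
\]
The logarithm vanishes outside the balls $\{|z|\le Ch\}$, which have probability
$O(h^m)$. On these balls it is $O(\eta)$, where $\eta=\varepsilon$ in the general
version. In the stable version we can take $\eta=\varepsilon h^2$. Indeed, $L$
changes $Q/h^2$ by $O(h^2)$ by Lemma~\ref{lem-Q}, and it changes $\log\rho$ by
$O(h^3)$ by \eqref{energy}. With \eqref{eps} and \eqref{esmall}, we find in both
versions
\[
 |\lambda_i|\le CR^{-2},\qquad
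 n\,\E\lambda_i^2\le C\big(nh^6R^{10}+n\eta^2h^m\big)\le CR^{-2}.
\]
We use $\mathrm e^s\le1+s+s^2$ for $|s|\le1$. With $\E\mathrm e^{-\lambda_i}=1$, it
gives $\E\lambda_i\le\E\lambda_i^2$. For fixed $q\ge1$ and large $n$, it then gives
$\E\mathrm e^{qR\lambda_i}\le1+2q^2R^2\,\E\lambda_i^2\le1+Cq^2/n$. Hence
$\Prob(\sum_i\lambda_i>1)\le\mathrm e^{Cq^2}n^{-q}$. So, outside an event of
negligible probability $\delta_n$, the position $Y$ is proposed and is accepted
with probability at least $1/\mathrm e$.

\emph{Step 2: tensorization.}
Let $\kappa=c\min\{h^{\max(2,m)}R^{-2},\,\varepsilon h^m\}$. By
Lemma~\ref{lem-one} below, the operator $a\mapsto\E[a(X_1)|Y_1]$ has squared $L^2$
norm at most $1-\kappa$ on centered functions. It fixes constants and preserves
means. Decomposing each factor into constants and centered functions shows that
its $n$th tensor power satisfies the same bound. This is Witsenhausen's
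tensorization of maximal correlation \cite{Wit}. Thus, for all bounded functions
$a,b$ on $\Gamma^n$,
\begin{equation}\label{tensor}
 \E\big[(a(X)-b(Y))^2\big]\ge\kappa\Var_{\nu_n}(a).
\end{equation}

\emph{Step 3: convergence.}
Let $\mathcal P$ be the transition operator of the algorithm, and let $\|\cdot\|$
be the norm of $L^2(\nu_n)$. Take a centered function $a$ with $|a|\le1$. By
reversibility, Step~1 and \eqref{tensor} with $b=\mathcal Pa$,
\[
 \|a\|^2-\|\mathcal Pa\|^2=\E\big[(a(X^{(0)})-\mathcal Pa(X^{(1)}))^2\big]
 \ge\mathrm e^{-1}\big(\kappa\|a\|^2-4\delta_n\big).
\]
This is a weak Poincar\'e inequality of the kind used in \cite{ALPW}. Iterating
it gives $\|\mathcal P^ta\|^2\le\exp(-\kappa t/\mathrm e)+4\delta_n/\kappa$. Apply
this to $a=\mathbf 1_{\mathcal A}-\nu_n(\mathcal A)$. For an initial density at
most $2$, we obtain
\[
 |\Prob(X^{(t)}\in\mathcal A)-\nu_n(\mathcal A)|\le2\|\mathcal P^ta\|\le1/4
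\]
when $t\ge C/\kappa$ and $n$ is large. By \eqref{eps},
$1/\kappa\approx n^{\gamma_{\rm u}}$ in the general version, and
$1/\kappa\approx n^{\gamma_{\rm s}}$ in the stable version.
\end{proof}

It remains to prove the estimate for one factor.

\begin{lemma}\label{lem-one}
With the notation of the preceding proof, all bounded measurable functions $a,b$
on $\Gamma$ satisfy
\[
 \Lambda:=\E\big[(a(X_1)-b(Y_1))^2\big]
 \ge c\min\{h^{\max(2,m)}R^{-2},\,\varepsilon h^m\}\Var(a(X_1)).
\]
\end{lemma}

\begin{proof}
We use two lower bounds on $f$. First, $f\ge ch^{-m}$ when $x$ and $y$ are at
geodesic distance at most $h$. Second, $f\ge c\varepsilon h^{-m}$ when $x$ and $y$
are within distance $ch$ of the two ends of a double normal in $\mathcal D$.

Fix a finite atlas of relatively compact coordinate balls, including one centered
at each endpoint. Write $a_{\mathcal B}$ for the Lebesgue average of $a$ on a ball
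$\mathcal B$ in one of these charts. Average the inequality
\[
 (a(u)-a(u'))^2\le2(a(u)-b(y))^2+2(a(u')-b(y))^2
\]
over the points $y$ within distance $h/2$ of $u$. With the first bound on $f$,
this gives, in each chart,
\[
 \iint_{|u-u'|\le ch}(a(u)-a(u'))^2\,du\,du'\le Ch^m\Lambda .
\]
Let $\mathcal B$ have radius $r$, at least a constant multiple of $h$. Divide the
segment between $u,u'\in\mathcal B$ into $l=\lceil2r/(ch)\rceil$ equal pieces, and
apply the Cauchy--Schwarz inequality. The map from $(u,u')$ to the ends of any one
piece has Jacobian $l^{-m}$. Hence
$\iint_{\mathcal B^2}(a(u)-a(u'))^2\le Cl^{m+2}h^m\Lambda$, that is,
\begin{equation}\label{poinc}
 \int_{\mathcal B}(a-a_{\mathcal B})^2\le Cr^2h^{-2}\Lambda .
\end{equation}
Apply \eqref{poinc} to the overlapping balls of the atlas. For each component
$\Gamma_j$, this yields a constant $a_j$ such that
\begin{equation}\label{comp}
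 \int_{\Gamma_j}(a-a_j)^2\,d\sigma\le Ch^{-2}\Lambda .
\end{equation}

Consider a double normal in $\mathcal D$ with ends $x_0\in\Gamma_j$ and
$y_0\in\Gamma_{j'}$. Let $\mathcal B$ and $\mathcal B'$ be coordinate balls
centered at these ends, whose radius is a small constant times $h$. By
\eqref{poinc}, the squared difference of the averages of $a$ on concentric balls
of radii $r$ and $r/2$ is at most
$Cr^{2-m}h^{-2}\Lambda\le Ch^{-\max(2,m)}\Lambda$. Summing over $O(R)$ dyadic
scales and using \eqref{comp}, we get
\[
 |a_{\mathcal B}-a_j|^2+|a_{\mathcal B'}-a_{j'}|^2\le CR^2h^{-\max(2,m)}\Lambda .
\]
The two lower bounds on $f$ and Jensen's inequality give
\[
 |a_{\mathcal B'}-b_{\mathcal B'}|^2\le Ch^{-m}\Lambda,\qquad
 |a_{\mathcal B}-b_{\mathcal B'}|^2\le C\varepsilon^{-1}h^{-m}\Lambda .
\]
Thus $|a_j-a_{j'}|^2\le C(R^2h^{-\max(2,m)}+\varepsilon^{-1}h^{-m})\Lambda$. The
set $\mathcal D$ connects the finitely many components, so the same bound holds
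for every pair $j,j'$. Since $X_1$ has a bounded density, \eqref{comp} completes
the proof.
\end{proof}

\end{document}
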